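\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{median}

\title{A Short Proof for Linear Regression from Heterogeneous Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data often arrive in small batches, one per source, and the sources need not agree on how the output depends on the input. Jain, Sen, Kong, Das and Orlitsky~\cite{jain} showed that every large subgroup of sources that follows a linear model can be learned from many batches of size two and a few of medium size. Their theorem allows heavy tails and needs no separation between the subgroups. Its proof tests each medium batch against a reference batch and robustly averages those that pass. We give a shorter proof, with the same bounds, through an algorithm that never decides which batches to keep. Each medium batch contributes one linear inequality that the desired gradient satisfies, and the estimate is the shortest vector satisfying them all. The argument (1) needs no two-sample test and no multivariate median; (2) neither clips gradients nor estimates their scale; (3) uses no property of the medium batches from other subgroups; and (4) covers asymmetric noise and unbounded inputs directly.
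\end{abstract}

\section{Introduction}

A user of a recommendation system, or a device in a federated network, usually supplies only a handful of samples. Such a \emph{batch} is too small to fit a model of its own, while a single model for all batches ignores the differences between sources. A useful compromise is to suppose that the sources form $k$ unknown sub-populations, and to learn a model for each large one.

We consider this problem for linear regression. Sub-population $i$ follows a linear model if its samples $(x,y)\in\reals^d\times\reals$ satisfy $y=w_i\cdot x+\eta$ for a zero-mean noise $\eta$. The other sub-populations may be arbitrarily numerous and may have arbitrary outputs.

\subsection{Our Results}

Let $I$ index the sub-populations that supply at least an $\alpha$ fraction of the batches and follow a linear model with noise variance at most $\sigma^2$. We give a new proof of the main theorem of~\cite{jain}.

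\begin{theorem}[Informal]
Fix $\epsilon>0$ and let $q=\min\{\sqrt k,1/\sqrt\alpha\}$. From $\tilde\Omega(d/\alpha^2)$ batches of size two and $\tilde\Omega(q/\alpha)$ batches of size $\tilde\Omega(q)$, one can compute in polynomial time a list $L$ of $\tilde O(1/\alpha)$ vectors that, with high probability, has a member within $\epsilon\sigma$ of $w_i$ for every $i\in I$. A further $O(\log|L|)$ samples from sub-population $i$ suffice to choose a member within $O(\epsilon\sigma)$ of $w_i$.
\end{theorem}

The formal statements in Section~\ref{sec:results} have the same dependence as those of~\cite{jain} on all parameters, including $\epsilon$, up to the logarithmic factors that both suppress. We simplify the algorithm together with its analysis: the guarantee is proved for a new algorithm that needs no additional input, and we do not reanalyze the original one. Besides the inequalities of Markov and Chebyshev, the only concentration bounds used are Hoeffding's inequality and the matrix Bernstein inequality.

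\subsection{Comparison to Prior Work}

Kong, Somani, Song, Kakade and Oh~\cite{kong} proposed finding a low-dimensional subspace from the small batches and then clustering the medium batches inside it. They assumed isotropic inputs and separated regression vectors. Jain et al.~\cite{jain} removed these assumptions by applying a similar procedure to gradients, once in each step of gradient descent. Theirs is the only earlier proof of the theorem that we know of. Each of their steps has four stages, analyzed in Appendices C--I of the arXiv version:
\begin{enumerate}
\item Estimate the size of the residuals and clip the gradients at that level. The resulting bias is controlled through symmetry of the noise.
\item Estimate a subspace from the small batches.
\item Test each medium batch against a reference batch, using medians of a quadratic statistic. This requires the variance of the statistic and a bound on both kinds of error.
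\item Average the accepted batches on fresh samples, and boost the confidence with a multivariate median.
\end{enumerate}

\textbf{What is simplified.} Stages 3 and 4 are replaced by one projection onto a polyhedron, whose error is bounded by a three-line deterministic argument (Lemma~\ref{lem:short}). Stage 1 is not needed: the scale follows a fixed schedule, and the medium batches use plain gradients. In stage 2 a cosine weight takes the place of clipping. The noise then enters only as a scalar factor (Lemma~\ref{lem:signal}), so it need not be symmetric.

\textbf{What is borrowed.} From~\cite{jain} we keep gradient descent guided by a reference batch, and the analysis of a cross-moment matrix by matrix Bernstein and a trace bound. Such matrices go back to~\cite{kong}. The shortest vector in an intersection of confidence regions is the dual form of the Lasso~\cite{osborne,alquier}, and Lemma~\ref{lem:short} is a one-sided version of the Lasso's $\ell_1$ oracle inequality (see~\cite{massart}). Closest to our use of it is the work of Blanchard, Fermanian and Marienwald~\cite{blanchard}. For Gaussian or bounded data, they combine the empirical means of many tasks without testing, by minimizing an upper confidence bound on the risk. The moments $\E[e^{\ii ty}x]$ behind the cosine weight are used in sufficient dimension reduction~\cite{zhu}. Our rule for choosing from the list is a median-of-means tournament~\cite{lugosi}.

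\subsection{Techniques and Organization}

Take $\epsilon$ constant, and let $\mu$ be the gradient to be estimated, scaled to have length $O(1)$. The small batches yield a subspace of dimension $\ell=O(q^2)$ that nearly contains $\mu$. Let $z_b$ be the empirical gradient of a medium batch $b$ of size $n$, projected onto this subspace.

We treat $z_b$ simply as a direction in which to measure $\mu$. Whatever its origin, $n$ reference samples determine the number $z_b\cdot\mu$ to within about $\|z_b\|/\sqrt n$. Every batch thus gives a valid constraint on $\mu$, and batches from other sub-populations do no harm.

To bound the error of the shortest feasible vector, the analysis picks $s$ batches from the right sub-population. Their average estimates the projection of $\mu$ with squared error about $\ell/(sn)$. Each has length about $1+\sqrt{\ell/n}$, so its constraint has slack about $1/\sqrt n+\sqrt\ell/n$. By Lemma~\ref{lem:short}, these two quantities control the squared error. Both are small once $s$ and $n$ are large multiples of $\sqrt\ell$, which explains the square roots in the theorem.

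Section~\ref{sec:theory} states the results, and Section~\ref{sec:alg} gives the algorithm. The main theorem is proved in Appendices~\ref{app:sub}--\ref{app:final}, and the selection result in Appendix~\ref{app:select}.

\section{Problem Formulation and Main Results}\label{sec:theory}

\subsection{Problem Formulation}

There are $k\le\infty$ distributions $\dist_0,\dist_1,\dots$ on $\reals^d\times\reals$. Each batch is assigned one of them in a fixed but unknown way, and all samples are drawn independently from the distributions assigned to their batches. We receive a collection $B_s$ of \emph{small} batches, of size at least two, and a collection $B_m$ of \emph{medium} batches, of size at least $n_m$.

\subsection{Notation and Standard Tools}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Id$ for the identity matrix. For a set $S$ of samples, let $g(S)=\frac1{|S|}\sum_{(x,y)\in S}yx$. We use two published inequalities.

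\textbf{Hoeffding}~\cite{hoeffding}. Consider the average of $N$ variables in $[0,1]$ that are independent, or are drawn without replacement from a finite list. It falls short of its mean by $t$ or more with probability at most $e^{-2Nt^2}$. This gives the \emph{majority bound}: if $T$ independent events each have probability at least $3/4$, then more than half of them occur with probability at least $1-e^{-T/8}$.

\textbf{Matrix Bernstein}~\cite[Theorem 1.4]{tropp}. If $X_1,\dots,X_N$ are independent, zero-mean, symmetric $d\times d$ matrices with $\|X_j\|\le a$ and $\|\E X_j^2\|\le V$, then for $t>0$,
\[
\Pr\Big[\Big\|\frac1N\sum_jX_j\Big\|\ge t\Big]\le 2d\exp\Big(-\frac{Nt^2}{2V+2at/3}\Big).
\]

\subsection{Data Distributions}

The assumptions are those of~\cite{jain}, with constants $C,C_1\ge1$. Every matrix $\Sigma_i=\E_{\dist_i}[xx^\top]$ satisfies $\|\Sigma_i\|\le C_1$. The set $I$ consists of the indices $i$ such that $\dist_i$ generates at least an $\alpha_s$ fraction of $B_s$ and an $\alpha_m$ fraction of $B_m$, and has the following properties.
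\begin{enumerate}
\item (Input distribution) $\Sigma_i\succeq\Id$, and $\E(x\cdot u)^4\le C\,(\E(x\cdot u)^2)^2$ for all $u\in\reals^d$.
\item (Input-output relation) $y=w_i\cdot x+\eta$, where $\eta$ is independent of $x$, $\E\eta=0$ and $\E\eta^2\le\sigma^2$.
\end{enumerate}
The proof in~\cite{jain} also assumes that $\|x\|=O(\sqrt d)$ almost surely and that $\eta$ is symmetric, and a separate reduction that doubles the batch size is discussed there. We use neither assumption.

For $i\in I$ and any vectors $u,z$, Cauchy--Schwarz gives
\begin{equation}\label{eq:four}
\E_{\dist_i}[(x\cdot u)^2(x\cdot z)^2]\le CC_1^2\|u\|^2\|z\|^2 .
\end{equation}
Since $y-x\cdot w=x\cdot(w_i-w)+\eta$, it follows that for any $w$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\E_{\dist_i}[(y-x\cdot w)x]&=\Sigma_i(w_i-w),\\
\E_{\dist_i}[(y-x\cdot w)^2(x\cdot z)^2]&\le\big(CC_1^2\|w_i-w\|^2+C_1\E\eta^2\big)\|z\|^2 .
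\end{aligned}
\end{equation}

\subsection{Main Results}\label{sec:results}

\subsubsection{Estimating regression vectors}

As in~\cite{jain}, the algorithm is given a bound $M$ on the norm of the regression vectors sought. We assume $M>\epsilon\sigma$, since otherwise the estimate $0$ suffices. Put
\[
q=\min\Big\{\sqrt k,\frac1{\epsilon\sqrt{\alpha_s}}\Big\},\qquad R=\Big\lceil 2C_1\log\frac M{\epsilon\sigma}\Big\rceil .
\]

\begin{theorem}\label{thm:main}
There is a constant $c=c(C,C_1)$ for which the following holds. Let $0\in I$ and $\epsilon,\delta\in(0,1]$, and let $b^*$ be an additional batch of at least $n_m$ samples from $\dist_0$. If
\[
|B_s|\ge \frac{cd}{\alpha_s^2\epsilon^4}\,R\log\frac{2dR}{\delta},\qquad
n_m\ge \frac{cq}{\epsilon^2}\,R\log\frac{2|B_m|R}{\delta},\qquad
|B_m|\ge\frac{cq}{\alpha_m}\log\frac{2R}{\delta},
\]
then Algorithm~\ref{alg:main} takes polynomial time, and its output satisfies $\|\hat w-w_0\|\le\epsilon\sigma$ with probability at least $1-\delta$.
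\end{theorem}

With logarithms suppressed, these are the conditions of~\cite{jain}:
\begin{equation}\label{eq:tilde}
|B_s|=\tilde\Omega\big(d/(\alpha_s^2\epsilon^4)\big),\qquad n_m=\tilde\Omega(q/\epsilon^2),\qquad |B_m|=\tilde\Omega(q/\alpha_m).
\end{equation}
Drawing the reference batch from $B_m$, as they do, gives the list version.

\begin{corollary}\label{cor:list}
Under~\eqref{eq:tilde}, and without $b^*$, one can compute in polynomial time a list $L$ of $\lceil\alpha_m^{-1}\log\frac2{\alpha_m\delta}\rceil$ vectors such that, with probability at least $1-\delta$, every $w_i$ with $i\in I$ is within $\epsilon\sigma$ of a member of $L$.
\end{corollary}

\subsubsection{Prediction using the list}

\begin{theorem}\label{thm:select}
Let $i\in I$ and $\beta>0$, and let $L$ be a list with a member within $\beta$ of $w_i$. Given $\beta$ and $O(\max\{1,\sigma^2/\beta^2\}\log\frac{2|L|}\delta)$ fresh samples from $\dist_i$, one can choose $\hat w\in L$ in polynomial time so that, with probability at least $1-\delta$,
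\[
\|\hat w-w_i\|\le5C_1\beta\qquad\text{and}\qquad\E_{\dist_i}(y-x\cdot\hat w)^2\le\sigma^2+25C_1^3\beta^2 .
\]
\end{theorem}

For the list of Corollary~\ref{cor:list}, take $\beta=\epsilon\sigma$. Then $O(\epsilon^{-2}\log\frac2{\alpha_m\delta})$ new samples give prediction error $\sigma^2(1+O(\epsilon^2))$.

\section{Algorithm for recovering regression vectors}\label{sec:alg}

The algorithm and its analysis use the parameters
\[
K=16\sqrt{CC_1^3},\qquad \kappa=\frac K\epsilon,\qquad \tau=\frac{\alpha_s}{(40\kappa)^2},\qquad \ell=\min\Big\{2k,\frac{C_1}\tau\Big\}=\Theta(q^2).
\]
The last appears only in the analysis, so $k$ need not be known.

\textbf{Gradient descent.} Algorithm~\ref{alg:main} maintains an estimate $w$ and a bound $r$ on $\|w-w_0\|$, which shrinks by a fixed factor in each round. A round takes fresh data and replaces each output $y$ by $(y-x\cdot w)/r$. This leaves every $\Sigma_i$ unchanged, and turns $\dist_0$ into a linear model with vector $(w_0-w)/r$ and noise $\eta/r$.

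\begin{algorithm}[!ht]
\caption{\textsc{MainAlgorithm}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $B_s$, $B_m$, $b^*$, and $\alpha_s,\sigma,C,C_1,M,\epsilon,\delta$
\STATE $\delta'\gets\delta/(4R)$, \ $T\gets\lceil8\log(|B_m|/\delta')\rceil$, \ $N\gets\lfloor|B_s|/R\rfloor$, \ $n\gets\lfloor n_m/(RT)\rfloor$
\STATE Choose $R$ disjoint subsets of $B_s$, each of size $N$, uniformly at random
\STATE $w\gets0$, \ $r\gets M$
\WHILE{$r>\epsilon\sigma$}
\STATE Take the next subset $\widehat B$ of $B_s$, a set $S^b$ of $n$ unused samples from each $b\in B_m$, and disjoint sets $S_1^*,\dots,S_T^*$ of $n$ unused samples from $b^*$
\STATE In these data replace every $y$ by $(y-x\cdot w)/r$, and run \textsc{GradEst} to obtain $\Delta$
\STATE $w\gets w+r\Delta/C_1$, \ then $r\gets(1-\frac1{2C_1})\,r$
\ENDWHILE
\STATE Return $\hat w=w$
\end{algorithmic}
\end{algorithm}

Because $r>\epsilon\sigma$, every round faces the same \emph{normalized problem}:
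\begin{equation}\label{eq:norm}
\text{given } \|w_0\|\le1 \text{ and } \E_{\dist_0}\eta^2\le\epsilon^{-2},\quad\text{estimate } \mu:=\E_{\dist_0}[yx]=\Sigma_0w_0 \text{ to within } 1/2 .
\end{equation}
Here $\mu$ is the negative gradient of the loss $\frac12\E_{\dist_0}(y-x\cdot w)^2$ at $w=0$. Algorithm~\ref{alg:grad} solves this problem.

\textbf{Subspace estimation.} Let $\bar x=x$ if $\|x\|\le K\sqrt d$, and $\bar x=0$ otherwise. For a small batch $b$ whose first two samples are $(x,y)$ and $(x',y')$, define
\[
Z_b=\cos\Big(\frac{y-y'}\kappa\Big)\,\frac{\bar x\,\bar x'^{\top}+\bar x'\,\bar x^\top}2 .
\]
This matrix is bounded and has a positive semidefinite mean, whatever the law of the outputs. Theorem~\ref{thm:sub} shows that the leading eigenvectors of its average span a space of dimension at most $\ell$ that nearly contains $\mu$.

\textbf{Gradient estimation.} For each projected batch gradient $z_b$, the reference batch gives a median-of-means lower confidence bound $c_b$ on $z_b\cdot\mu$. The estimate is the shortest vector that respects all these bounds. Theorem~\ref{thm:grad} shows that it solves~\eqref{eq:norm}.

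\begin{algorithm}[!ht]
\caption{\textsc{GradEst}}\label{alg:grad}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a set $\widehat B$ of $N$ small batches; sets $S^b$ ($b\in B_m$) and $S_1^*,\dots,S_T^*$ of $n$ samples each
\STATE $\widehat A\gets\frac1N\sum_{b\in\widehat B}Z_b$
\STATE $P\gets$ the orthogonal projection onto the span of the eigenvectors of $\widehat A$ with eigenvalue $>2\tau$
\STATE For each $b\in B_m$: \ $z_b\gets P\,g(S^b)$ \ and \ $c_b\gets\med\{z_b\cdot g(S_j^*):j\le T\}-2\kappa\|z_b\|/\sqrt n$
\STATE Return the shortest vector $\Delta$ with $z_b\cdot\Delta\ge c_b$ for all $b\in B_m$ (or $0$ if there is none)
\end{algorithmic}
\end{algorithm}

\textbf{Running time.} Apart from averages and medians, a round consists of one eigendecomposition and one convex quadratic program with $d$ variables and $|B_m|$ linear constraints. Such programs are solvable in polynomial time~\cite{kozlov}. Like~\cite{jain}, we treat standard numerical routines as exact.

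\section{Conclusion}

The guarantee of~\cite{jain} does not require finding out which medium batches share a distribution. It is enough that some of them average to the desired gradient, and that the reference batch can measure inner products with all of them. In particular, Theorem~\ref{thm:main} still holds if the medium batches not drawn from $\dist_0$ are replaced by arbitrary fixed data. The same is not shown for the small batches, where we rely on the two samples being independent and identically distributed. We have not optimized the constants or compared the two algorithms experimentally.

\appendix

\section{Other related work}

\textbf{List-decodable regression from batches.} Das et al.~\cite{das} allow all but an $\alpha$ fraction of the batches to be adversarial, using batches of size $\tilde\Omega(1/\alpha)$. Diakonikolas et al.~\cite{diak} reduce the batch size under assumptions on higher moments. Neither result yields Theorem~\ref{thm:main}, in which the number of batches with more than two samples does not grow with $d$.

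\textbf{Batches of size one.} Cao, Qi and Wang~\cite{cao} learn a mixture of linear regressions in total variation in polynomial time. They assume standard Gaussian inputs and Gaussian noise of a common variance, so their result does not cover the present setting.

\section{Selecting a regression vector from a list}\label{app:select}

Split the samples into $T=\lceil8\log(2|L|/\delta)\rceil$ blocks of size $\lceil64V\rceil$, where $V=CC_1^2+C_1\sigma^2/\beta^2$. Say that $w$ \emph{beats} $w'$ if it has strictly smaller squared loss on more than half of the blocks. Return a member of $L$ that beats every member at distance at least $4C_1\beta$ from it, or any member if none qualifies.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Fix $w^*\in L$ with $\|w^*-w_i\|\le\beta$. Consider $w'\in L$ for which $h=w^*-w'$ has $\|h\|\ge4C_1\beta$, and let $\bar w=(w^*+w')/2$. Then
\[
D:=\tfrac12\big[(y-x\cdot w')^2-(y-x\cdot w^*)^2\big]=(y-x\cdot\bar w)(x\cdot h).
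\]
The vector $w_i-\bar w=h/2+(w_i-w^*)$ has norm at most $\|h\|$, so~\eqref{eq:mom} gives
\[
\E D\ge\|h\|^2/2-C_1\beta\|h\|\ge\|h\|^2/4,\qquad \E D^2\le V\|h\|^4 .
\]
By Chebyshev's inequality, the average of $D$ over a block is positive with probability at least $3/4$. By the majority bound and a union bound, $w^*$ beats all such $w'$ with probability at least $1-\delta$. In that case $w^*$ qualifies and none of these $w'$ does, since two vectors cannot beat each other. Hence $\|\hat w-w_i\|\le4C_1\beta+\beta\le5C_1\beta$. Finally, $\E_{\dist_i}(y-x\cdot\hat w)^2\le\sigma^2+C_1\|\hat w-w_i\|^2$.
\end{proof}

\section{Subspace Estimation}\label{app:sub}

This appendix and the next concern \textsc{GradEst} on the normalized problem~\eqref{eq:norm}.

\begin{theorem}\label{thm:sub}
Suppose that at least an $\alpha_s/2$ fraction of $\widehat B$ comes from $\dist_0$, and that $N\ge4C_1K^2d\,\tau^{-2}\log(2d/\delta')$. Then, with probability at least $1-\delta'$,
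\[
\rank P\le\ell\qquad\text{and}\qquad\|\mu-P\mu\|\le1/4 .
\]
\end{theorem}

We first compute the mean of $Z_b$ for a batch from $\dist_i$. By the subtraction formula for the cosine and the independence of the two samples, it equals
\[
A_i:=a_ia_i^\top+a_i'a_i'^{\top},\qquad\text{where}\quad a_i=\E_{\dist_i}[\sin(y/\kappa)\,\bar x],\quad a_i'=\E_{\dist_i}[\cos(y/\kappa)\,\bar x].
\]
Cauchy--Schwarz in each unit direction gives $\|a_i\|^2\le C_1\E\sin^2(y/\kappa)$ and $\|a_i'\|^2\le C_1\E\cos^2(y/\kappa)$. Thus
\begin{equation}\label{eq:Ai}
A_i\succeq0,\qquad\rank A_i\le2,\qquad\Tr A_i\le C_1 .
\end{equation}
The next lemma says that $A_0$ detects every direction in which $\mu$ is large.

\begin{lemma}\label{lem:signal}
For every unit vector $u$, $\ |\mu\cdot u|\le2\kappa\sqrt{u^\top A_0u}+1/8$.
\end{lemma}

\begin{proof}
Expectations are under $\dist_0$. Write $t=x\cdot w_0$, so that $y=t+\eta$ and $\mu\cdot u=\E[t\,(x\cdot u)]$. We have $|\E e^{\ii\eta/\kappa}|\ge\E\cos(\eta/\kappa)\ge1-\E\eta^2/(2\kappa^2)\ge1/2$. Since $\eta$ is independent of $x$,
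\[
\sqrt{u^\top A_0u}=\big|\E[e^{\ii y/\kappa}(\bar x\cdot u)]\big|
=\big|\E e^{\ii\eta/\kappa}\big|\,\big|\E[e^{\ii t/\kappa}(\bar x\cdot u)]\big|
\ge\tfrac12\big|\E[\sin(t/\kappa)(\bar x\cdot u)]\big| .
\]
It remains to show that $\kappa\,\E[\sin(t/\kappa)(\bar x\cdot u)]$ is within $1/8$ of $\mu\cdot u$. Pointwise,
\[
\big|t\,(x\cdot u)-\kappa\sin(t/\kappa)(\bar x\cdot u)\big|\le|t\,(x\cdot u)|\Big(\frac{|t|}\kappa+\frac{\|x\|}{K\sqrt d}\Big).
\]
Indeed, if $\bar x=x$ this follows from $|\theta-\sin\theta|\le\theta^2$, and otherwise $\bar x=0$ and the last fraction exceeds one. Now $\E t^2\le C_1$, $\E\|x\|^2\le C_1d$ and $\kappa\ge K$. By Cauchy--Schwarz and~\eqref{eq:four}, the right side has mean at most $\sqrt C\,C_1\cdot2\sqrt{C_1}/K=1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $A=\E\widehat A$. We have $\|Z_b\|\le K^2d$. For unit $u$, we also have $\|Z_bu\|\le K\sqrt d\,(|x\cdot u|+|x'\cdot u|)/2$, so
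\[
\E(Z_b-\E Z_b)^2\preceq\E Z_b^2\preceq C_1K^2d\;\Id .
\]
Apply matrix Bernstein with $a=2K^2d$, $V=C_1K^2d$ and $t=\tau\le1$. It shows that $\|\widehat A-A\|\le\tau$, except with probability $2d\exp(-N\tau^2/(4C_1K^2d))\le\delta'$. Assume that this bound holds.

Every unit $u$ in the range of $P$ has $u^\top Au>2\tau-\tau=\tau$. As $A$ is an average of the $A_i$, \eqref{eq:Ai} gives $\rank P\le\rank A\le2k$ and $\tau\rank P\le\Tr A\le C_1$. Hence $\rank P\le\ell$.

Every unit $u$ in the kernel of $P$ has $\frac{\alpha_s}2u^\top A_0u\le u^\top Au\le3\tau$. By Lemma~\ref{lem:signal},
\[
|\mu\cdot u|\le2\kappa\sqrt{6\tau/\alpha_s}+\frac18=\frac{\sqrt6}{20}+\frac18<\frac14 .
\]
Hence $\|\mu-P\mu\|\le1/4$.
\end{proof}

\section{Gradient Estimation}\label{app:grad}

\begin{theorem}\label{thm:grad}
In addition to the hypotheses of Theorem~\ref{thm:sub}, suppose that
\[
n\ge(100C_1\kappa)^2\sqrt\ell,\qquad T\ge8\log(|B_m|/\delta'),\qquad\alpha_m|B_m|\ge\lceil\sqrt\ell\,\rceil\,\lceil\log_2(1/\delta')\rceil .
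\]
Then the output of \textsc{GradEst} satisfies $\|\Delta-\mu\|\le1/2$ with probability at least $1-3\delta'$.
\end{theorem}

The proof rests on a deterministic fact: the shortest feasible vector is almost as accurate as the average of \emph{any} subset of the $z_b$.

\begin{lemma}\label{lem:short}
Let $\mu\in\reals^d$, and let finitely many vectors $z_b$ and numbers $c_b,e_b$ satisfy $0\le z_b\cdot\mu-c_b\le e_b$. Let $\Delta$ be the shortest vector with $z_b\cdot\Delta\ge c_b$ for all $b$. Then for every nonempty set $G$ of indices, with $z_G=\frac1{|G|}\sum_{b\in G}z_b$ and $e_G=\frac1{|G|}\sum_{b\in G}e_b$,
\[
\|\mu-\Delta\|^2\le\|\mu-z_G\|^2+2e_G .
\]
\end{lemma}

\begin{proof}
The feasible set is closed and convex and contains $\mu$, so $\Delta$ exists and $\Delta\cdot(\mu-\Delta)\ge0$. Also $z_b\cdot(\mu-\Delta)\le z_b\cdot\mu-c_b\le e_b$ for every $b$. Therefore
\[
\|\mu-\Delta\|^2\le\mu\cdot(\mu-\Delta)\le(\mu-z_G)\cdot(\mu-\Delta)+e_G\le\tfrac12\|\mu-z_G\|^2+\tfrac12\|\mu-\Delta\|^2+e_G .\qedhere
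\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Condition on the small batches, and assume the conclusion of Theorem~\ref{thm:sub}, which fails with probability at most $\delta'$. By~\eqref{eq:mom} and~\eqref{eq:norm},
\begin{equation}\label{eq:var}
\|\mu\|\le C_1,\qquad\E_{\dist_0}[(yx\cdot z)^2]\le\kappa^2\|z\|^2\quad\text{for all }z .
\end{equation}

\emph{All constraints are valid.} The reference samples are independent of the $z_b$. Given $z_b$, Chebyshev's inequality and~\eqref{eq:var} show that each $z_b\cdot g(S_j^*)$ is within $2\kappa\|z_b\|/\sqrt n$ of $z_b\cdot\mu$ with probability at least $3/4$. By the majority bound, so is their median, for all $b$ at once, except with probability $|B_m|e^{-T/8}\le\delta'$. Then Lemma~\ref{lem:short} applies with $e_b=4\kappa\|z_b\|/\sqrt n$. Since $z_G$ lies in the range of $P$, for every nonempty $G\subseteq B_m$ we get
\begin{equation}\label{eq:oracle}
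\|\mu-\Delta\|^2\le\tfrac1{16}+Y_G,\qquad\text{where}\quad Y_G=\|z_G-P\mu\|^2+2e_G .
\end{equation}

\emph{Some set $G$ has small $Y_G$.} For the batches from $\dist_0$, the vectors $z_b$ are independent with mean $P\mu$. Summing~\eqref{eq:var} over an orthonormal basis of the range of $P$ gives $\E\|z_b-P\mu\|^2\le\kappa^2\ell/n$, and hence $\E\|z_b\|\le C_1+\kappa\sqrt{\ell/n}$. If $G$ consists of $\lceil\sqrt\ell\,\rceil$ such batches, then
\[
\E Y_G\le\frac{\kappa^2\ell}{n|G|}+\frac{8\kappa}{\sqrt n}\Big(C_1+\kappa\sqrt{\frac\ell n}\Big)\le\frac{9\kappa^2\sqrt\ell}n+\frac{8C_1\kappa}{\sqrt n}\le\frac9{10^4}+\frac8{100}<\frac3{32}.
\]
By Markov's inequality, $Y_G\le3/16$ with probability at least $1/2$. There are at least $\log_2(1/\delta')$ disjoint sets $G$ of this kind, and their $Y_G$ are independent. So, except with probability $\delta'$, one of them has $Y_G\le3/16$. For that set, \eqref{eq:oracle} gives $\|\mu-\Delta\|^2\le1/4$.
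\end{proof}

\section{Final Estimation Guarantees}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $R$ rounds, because $(1-\frac1{2C_1})^RM\le\epsilon\sigma$, and each takes polynomial time. For large enough $c$, the numbers $N$, $n$, $T$ and $|B_m|$ meet the requirements of Theorems~\ref{thm:sub} and~\ref{thm:grad}. By Hoeffding's inequality, each of the $R$ subsets of $B_s$ has at least an $\alpha_s/2$ fraction from $\dist_0$, except with total probability $Re^{-N\alpha_s^2/2}\le R\delta'$. Fix such a choice of subsets.

We claim that the inequality $\|w-w_0\|\le r$, which holds initially, survives each round with probability at least $1-3\delta'$. Condition on the earlier rounds, and suppose that it holds. The data of the current round are fresh, and after rescaling they form an instance of~\eqref{eq:norm} with $\mu=\Sigma_0(w_0-w)/r$. By Theorem~\ref{thm:grad}, $\|\Delta-\mu\|\le1/2$ with probability at least $1-3\delta'$. In that case, since $\Id\preceq\Sigma_0\preceq C_1\Id$,
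\[
\Big\|w+\frac{r\Delta}{C_1}-w_0\Big\|
=\Big\|\Big(\Id-\frac{\Sigma_0}{C_1}\Big)(w-w_0)+\frac r{C_1}(\Delta-\mu)\Big\|
\le\Big(1-\frac1{C_1}\Big)r+\frac r{2C_1}=\Big(1-\frac1{2C_1}\Big)r .
\]
This proves the claim. At termination, $\|\hat w-w_0\|\le r\le\epsilon\sigma$, except with probability $4R\delta'=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
Split every medium batch in two, and let the first halves play the role of $B_m$. Draw $J=\lceil\alpha_m^{-1}\log\frac2{\alpha_m\delta}\rceil$ medium batches uniformly and independently. For each, run Algorithm~\ref{alg:main} with its second half as $b^*$ and with $\alpha_m\delta/2$ in place of $\delta$. Let $L$ collect the outputs.

Fix $i\in I$. The probability that no draw comes from $\dist_i$ is at most $(1-\alpha_m)^J\le\alpha_m\delta/2$. Given the draws, the first run that uses a batch from $\dist_i$ misses $w_i$ by more than $\epsilon\sigma$ with probability at most $\alpha_m\delta/2$, by Theorem~\ref{thm:main}. Since $|I|\le1/\alpha_m$, a union bound completes the proof.
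\end{proof}

\end{document}
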